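# Meta-learning Representations with a Reused Validation Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta Representation Learning (MeRLin) trains a feature extractor so that a linear head fit on one part of a target dataset predicts the other part. The extractor is trained on both parts, so no example is really held out. We ask when this validation loss still bounds the test loss.

Consider two-layer quadratic nets with $d$-dimensional Gaussian inputs and heads fit on $s$ of the $n$ examples, where $2\le s\le d$. We prove that the threshold is $n\asymp sd$. Below it, random labels can have zero validation loss on every split. Above it, the truncated test loss exceeds the validation loss by $O(\sqrt{sd/n})$ in expectation, uniformly over all widths, all weights and all ridge parameters, including zero. The split alone therefore controls an arbitrarily large network.

For ReLU nets, such a guarantee requires a sample size exponential in $\min\{s,d\}$. In a wide range of sample sizes, their smallest validation loss on random labels is $2^{-s+o(s)}$.

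## 1 Introduction

Transfer learning uses a large source dataset to help with a small target dataset. Training on both at once is a common strategy, but an expressive network can memorize the target. Liu, HaoChen, Wei and Ma [1] proposed MeRLin as a remedy. At each step it splits the target data at random, fits a linear head on one part, and updates the feature extractor to lower the loss of that head on the other part.

The rationale is that a head which does well on held-out data generalizes. However, the data are held out only from the head. The feature extractor has almost all of the parameters and is trained on every label, so one might expect it to memorize the validation data too. Yet an ablation in [1] shows that the objective helps even without a source: on CUB-200, it raises accuracy from 32% to 40%. The theory in [1] relies on the source and on weight decay, and does not explain this effect.

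We study two questions: (1) when can a feature extractor overfit its own validation loss, and (2) when does the split prevent this without other regularization? Let $n$ be the number of target examples, $d$ the input dimension, and $s$ the number of examples given to the head. For Gaussian inputs, the answer depends on the activation.

- **Quadratic nets can overfit only when $n\lesssim sd$.** Beyond this point, a small validation loss implies a small test loss for every feature extractor. The width and the size of the weights play no role.
- **ReLU nets can overfit with exponentially many examples.** There are features on which a head trained on $O(\log n)$ random labels predicts all the other random labels exactly, on almost every split.

The first fact does not follow from parameter counting. A wide quadratic net represents every quadratic form, and can interpolate about $d^2/2$ random labels. What it cannot do is arrange its features so that a few labels reveal the interpolating head.

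Our contributions are the following. (1) We construct quadratic and ReLU extractors that overfit the validation loss on random labels. (2) Our main result is a generalization bound of order $\sqrt{sd/n}$ for quadratic nets, with no dependence on width or norms and no logarithmic factor. (3) We show what an exponentially small validation loss implies for arbitrary features, which determines the exact exponent for ReLU nets.

## 2 Setup and Preliminaries

The target examples $(x_i,y_i)_{i=1}^n$ are i.i.d., with $x\sim\mathcal N(0,I_d)$ and $\mathbb E y^2\le1$. The dependence of $y$ on $x$ is arbitrary. We write $C$ for universal constants, which may change between lines, and $\|\cdot\|_*$ for the nuclear norm.

**Feature extractors.** A quadratic extractor of width $m$ is $h_\phi(x)=((\phi_j^\top x)^2)_{j\le m}$, as in [1]. A ReLU extractor is $h_\phi(x)=((w_j^\top x+b_j)_+)_{j\le m}$. Suprema and infima over $\phi$ include all widths.

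**Heads.** Fix $1\le s<n$. For $S\subset[n]$ of size $s$ and a ridge parameter $\lambda\ge0$, let
$$\theta_S=\arg\min_\theta\sum_{i\in S}(\theta^\top h_\phi(x_i)-y_i)^2+\lambda\|\theta\|^2,\qquad f_S(x)=\theta_S^\top h_\phi(x).$$
For $\lambda=0$ we take the minimum-norm minimizer, which is the limit as $\lambda\downarrow0$.

**Validation loss.** MeRLin resamples the split at each step, so its target objective is an average over uniformly random $S$:
$$L_{\rm val}(\phi,\lambda)=\mathbb E_S\,\frac1{n-s}\sum_{i\notin S}(f_S(x_i)-y_i)^2 .$$

**Test loss.** We evaluate the same predictors on a fresh example, with the truncated loss $\ell(u,y)=\min\{(u-y)^2,1\}$:
$$L_{\rm test}(\phi,\lambda)=\mathbb E_S\,\mathbb E_{(x,y)}\,\ell(f_S(x),y).$$
For labels in $\{\pm1\}$, this bounds the classification error.

**MeRLin** minimizes $L_{\rm src}(\phi)+\rho L_{\rm val}(\phi,\lambda)$ for some $\rho>0$. Here $L_{\rm src}$ is the source loss with the best source head, plus any weight decay. We allow it to be any fixed nonnegative function. **MeRLin-target-only** is the case $L_{\rm src}=0$.

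## 3 Limitations of the Reused Validation Loss: Analysis on Random Labels

Following Zhang et al. [2], we test the objective on labels that carry no information. If $y$ is a fair sign independent of $x$, then $L_{\rm test}\ge1/2$ for every extractor. A validation loss near zero is then entirely due to overfitting.

We first consider quadratic nets.

**Theorem 1.** *Let $s,d\ge2$ and $s<n\le d\min\{s,d\}/6$. Almost surely over the inputs, every labeling in $\{\pm1\}^n$ admits a quadratic extractor of width at most $s$ with $L_{\rm val}(\phi,0)=0$.*

The labels are stored in at most $s$ neurons, so any $s$ examples determine the head. In particular, for $d\ge12$, the half-and-half split of [1] can be overfit completely for every even $n$ between $4$ and $d^2/6$.

ReLU nets can store far more.

**Theorem 2.** *Suppose $\min\{s,d\}\ge C\log n$. With probability at least $1-1/n$ over the inputs, every labeling in $\{\pm1\}^n$ admits a ReLU extractor with $L_{\rm val}(\phi,0)\le2^{-s/2}$. If $\log n=o(\min\{s,d\})$, the bound improves to $2^{-s+o(s)}$.*

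Here each example of the minority class switches off its own neuron. All neurons are active on the majority class, whose features therefore span a space of low dimension. We scale the neurons so that this space contains a head that fits every label. A few majority examples then reveal that head. Both proofs are in Appendix A.

## 4 Generalization with Two-layer Quadratic Neural Nets

Theorem 1 uses only $s$ neurons, and Theorem 2 suggests that more neurons could store more labels. Our main theorem shows that for quadratic nets they gain at most a constant factor.

**Theorem 3.** *For quadratic extractors, all $d\ge1$ and all $1\le s<n$,*
$$\mathbb E\,\sup_{\phi,\ \lambda\ge0}\big(L_{\rm test}(\phi,\lambda)-L_{\rm val}(\phi,\lambda)\big)_+\ \le\ C\sqrt{\frac{sd}{n}} .$$

The same bound holds for $x\sim\mathcal N(0,\Sigma)$ with any $\Sigma$, because $\Sigma^{1/2}$ can be absorbed into $\phi$. For $2\le s\le d$, Theorem 1 shows that the left side can be at least $1/2$ when $n\le sd/6$. The threshold is therefore $\Theta(sd)$.

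The proof shows that the split acts as a nuclear-norm constraint. Write $f_S(x)=x^\top A_Sx$. We remove from the neurons their best common subspace of dimension $O(s)$, and let $\tau$ measure what remains.

The main step shows that, for every extractor, the feature vectors of most groups of $s+1$ examples are linearly independent at scale $\tau$. A leave-one-out identity then turns a bounded validation loss into the bound $\tau\|\theta_S\|=O(\sqrt s)$. It follows that $\|A_S\|_*=O(\sqrt s)$ on typical splits, although neither layer is penalized. The details are in Appendix B.

**Comparison to other bounds.** The bound of Oymak, Li and Soltanolkotabi [3] for train-validation optimization has order $\sqrt{p/n}$ up to logarithms, for $p$ hyperparameters and a Lipschitz inner solver. Here $p=md$, and the ridgeless solver is not even continuous. Counting all quadratic forms gives $d^2$ in place of $md$. The width-free bound of Du and Lee [4] requires a norm constraint. Theorem 3 replaces $\min\{md,d^2\}$ by $sd$ without any constraint.

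### 4.1 MeRLin Generalizes without a Source or Weight Decay

Since Theorem 3 is uniform, it applies to the output of any optimizer.

**Corollary 1.** *Fix a width $m$ and $\lambda\ge0$. Suppose $\hat\phi$ minimizes the MeRLin objective over quadratic extractors of width $m$, up to an error $\rho\xi$. For every fixed $\phi$ of that width,*
$$\mathbb E L_{\rm test}(\hat\phi,\lambda)\le \mathbb E L_{\rm val}(\phi,\lambda)+\frac{L_{\rm src}(\phi)-\inf L_{\rm src}}{\rho}+\xi+C\sqrt{\frac{sd}n}.$$

The first term on the right is the expected squared test error of a head trained on $s$ examples with the fixed features $\phi$.

For example, let $y$ be a quadratic form of rank $r$, and take $s=r$, $\lambda=0$ and any $m\ge r$. The eigenvectors of the form give $L_{\rm val}=0$ almost surely. Every minimizer of MeRLin-target-only thus has expected test loss $O(\sqrt{rd/n})$.

In contrast, consider ordinary unregularized training with $m\ge d$ and $n<d(d+1)/2$. It has minimizers whose test loss is arbitrarily close to $1$, since one can add a large multiple of a quadratic form that vanishes on the sample.

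## 5 Analysis with General Feature Extractors

By Theorem 2, a small validation loss need not mean anything for other activations. An exponentially small one still does: it forces a small set of features to classify most of the data.

**Theorem 4.** *Take any feature extractor, any dataset with labels in $\{\pm1\}$, any $\lambda\ge0$ and any $\beta,\epsilon\in(0,1)$. If*
$$L_{\rm val}(\phi,\lambda)\le\frac{\epsilon\,\beta^{s+1}}{16(s+1)^2},$$
*then some head with at most $Cs^4\log^2(2/\beta)/\epsilon$ nonzero entries misclassifies at most $(\beta+8\epsilon)n+2s$ of the examples.*

A narrow ReLU net cannot do much better than chance on many random labels. This shows that the exponent in Theorem 2 is optimal.

**Corollary 2.** *Let the labels be fair signs independent of the inputs. Let $n\to\infty$ with $\log n=o(\min\{s,d\})$ and $s^4d\log n=o(n)$. For ReLU extractors, $\big(\inf_{\phi,\lambda}L_{\rm val}(\phi,\lambda)\big)^{1/s}\to1/2$ in probability.*

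Both proofs are in Appendix C.

## 6 Additional Related Work

Overfitting to validation data is a known risk in model selection [5]. Besides the parameter-counting bounds of [3], Bao et al. [6] give stability bounds for bilevel optimization, which grow with the number of outer steps. Bounds for learning a combination of kernels [7] depend only weakly on the number of kernels, but need a margin or norm condition.

Closed-form ridge heads were introduced to meta-learning by Bertinetto et al. [8]. Kernel Flows [9] also learns a kernel by repeatedly subsampling one dataset. Bai et al. [10] compare meta-learning with and without a split.

The closest work in spirit is that of Saunshi, Gupta and Hu [11], who identified the split as an implicit low-rank regularizer. They study near-minimizers for linear representations with infinitely many tasks, where the extractor cannot overfit a sample. We study all extractors on one finite sample, where that overfitting is the main difficulty.

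Explicit nuclear-norm minimization is known to recover rank-$r$ quadratic forms from $O(rd)$ examples [12]. Our last step uses standard estimates from that literature and from [4]. We also use sign-pattern counting, familiar from VC theory [13], Hoeffding's reduction to disjoint blocks [14], and leverage-score sampling [15]. The main new ingredient is the uniform linear independence of quadratic features in Lemma 2.

## 7 Conclusion

For quadratic nets, a validation set that is reused to train the features still controls the test loss once $n\gg sd$. For ReLU nets it can fail to do so with exponentially many examples. In the quadratic case the size of the inner training set acts as a regularization parameter, which suggests trying splits much smaller than one half.

Several questions remain. We proved that the threshold in Theorem 3 is sharp, but not that the square-root decay above it is optimal. The theorem assumes Gaussian inputs. We also do not know whether gradient descent finds the overfitting extractors of Section 3.

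## A Missing Details in Section 3

### A.1 Proof of Theorem 1

Let $r=\lfloor\min\{s,d\}/2\rfloor$. Then $r(d-r)\ge d\min\{s,d\}/6\ge n$. Pad the sample to $N=r(d-r)$ examples, using independent Gaussian inputs and arbitrary signs as labels. Let $X$ denote the $N$ inputs.

Write $x=(u,v)\in\mathbb R^r\times\mathbb R^{d-r}$. For $a=(a_1,\dots,a_r)$ with $a_l\in\mathbb R^{d-r}$, consider the $2r$ neurons $(u_l\pm a_l^\top v)^2$. Their span contains $g_a(x)=\sum_lu_l\,a_l^\top v$. For $y\in\mathbb R^N$, call $(X,y)$ *good* if some $a$ has the following two properties:

- $g_a(x_i)=y_i$ for all $i\le N$;
- every $2r$ rows of the $N\times 2r$ feature matrix are linearly independent.

We use the fact that linearly independent polynomials have an evaluation determinant that is not identically zero. The monomials $u_lv_t$ are independent, so the linear map $a\mapsto(g_a(x_i))_{i\le N}$ is invertible for almost every $X$. If all $a_l\ne0$, the $2r$ neurons are independent, as the coefficients of $u_l^2$ and $u_lv_t$ show. Each maximal minor of the feature matrix is therefore a nonzero polynomial in $(X,a)$. By Fubini's theorem, almost every $(X,y)$ is good.

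Hence each open orthant contains a $y$ such that $(X,y)$ is good for almost every $X$. The rescaling $(x_i,y_i)\mapsto(t_ix_i,t_i^2y_i)$ with $t_i>0$ preserves goodness and null sets. So almost every $X$ is good for all sign vectors.

For a good pair, the features on any $S$ of size $s\ge2r$ have full column rank. The least-squares head is unique and represents $g_a$, which fits every example. ∎

### A.2 Proof of Theorem 2

Let $q=\lceil C_0\log n\rceil$ for a large constant $C_0$, so that $q+2\le\min\{s,d\}$ under our assumption. We use only the first $q+1$ coordinates of $x$, written $(z,u)\in\mathbb R^q\times\mathbb R$. For $i\ne j$,
$$\Pr\big(|z_i^\top z_j|>\|z_i\|^2/8\big)\le2\,\mathbb Ee^{-\|z_i\|^2/128}=2(65/64)^{-q/2}.$$
With probability at least $1-1/n$, none of these events occurs. Almost surely, any $q+2$ of the points $(z_i,u_i)$ are affinely independent. Negating all labels does not change $L_{\rm val}$, so we may assume that $J=\{i:y_i=-1\}$ has at most $n/2$ elements.

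**An interpolating network.** Let $\Lambda=8\max_i|u_i|$ and $\eta=1/(8n)$. Define affine functions and coefficients by
$$g_*=1-\frac u\Lambda-\eta,\quad a_*=-2;\qquad g_i=g_*-\frac{3z_i^\top z}{\|z_i\|^2},\quad a_i=\frac2{g_i(x_i)}\quad(i\in J);$$
$$g_0=1-a_*g_*-\sum_{i\in J}a_ig_i,\quad a_0=1.$$
Below, $j$ ranges over $J\cup\{*,0\}$. By construction, $\sum_ja_jg_j\equiv1$.

On the sample, $g_*\in[3/4,9/8]$. Also $g_i(x_i)\in[-9/4,-15/8]$, while $g_i\in[3/8,3/2]$ at every other example. Thus $-2\le a_i<0$, and $1+\tfrac32-2\le g_0\le Cn$ on the sample.

So every $g_j$ is positive on the sample, except for $g_i$ at $x_i$. Since $a_ig_i(x_i)=2$, the network $\sum_ja_j(g_j)_+$ fits all the labels.

**Scaling the neurons.** Consider the point $p=(0,\Lambda)$. We have $g_j(p)=-\eta$ for $j\ne0$, and $g_0(p)\ge1-\eta(n+2)\ge1/2$. Thus $a_j$ and $g_j(p)$ have the same sign. Set
$$c_j=\sqrt{a_j/g_j(p)},\qquad h_j=(c_jg_j)_+,\qquad\theta_j^*=c_jg_j(p).$$
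Then $\theta_j^*c_j=a_j$, so $\theta^*$ fits all the labels. Moreover $\|\theta^*\|^2=\sum_ja_jg_j(p)=1$. Since $c_0^2\le2$ and every other $c_j^2\le16n$, we have $\|h(x_i)\|\le Cn$.

**The validation loss.** For every $S$, the minimum-norm head is the projection of $\theta^*$ onto $\operatorname{span}\{h(x_i):i\in S\}$. All its predictions on the sample are therefore $O(n)$.

Suppose that $S$ contains $q+2$ positive examples. Then $p$ is an affine combination of their points $(z_i,u_i)$. All neurons are active on these examples, so $\theta^*$ is the same combination of their feature vectors. Hence $\theta_S=\theta^*$, and this split has zero loss.

Otherwise, in a random ordering of $S$, some $s-q-1$ positions all hold elements of $J$. A union bound over these positions gives
$$L_{\rm val}\le Cn^2\binom s{q+1}2^{-(s-q-1)}\le Cn^2\Big(\frac{2es}{q+1}\Big)^{q+1}2^{-s}.$$
This is at most $2^{-s/2}$ when $s\ge C\log n$, and is $2^{-s+o(s)}$ when $\log n=o(s)$. ∎

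## B Missing Details in Section 4

### B.1 Proof of Theorem 3

Write $h=h_\phi$. For $T\subset[n]$ of size $s+1$, define
$$\delta_T=\min_{i\in T}\operatorname{dist}\big(h(x_i),\operatorname{span}\{h(x_l):l\in T\setminus i\}\big),\qquad e_T=\sum_{i\in T}|y_i|\,|y_i-f_{T\setminus i}(x_i)|.$$
The first lemma holds for arbitrary features.

**Lemma 1.** *For every $\lambda\ge0$ and every $S\subset T$ of size $s$, we have $\delta_T^2\|\theta_S\|^2\le e_T$.*

*Proof.* It suffices to treat $\lambda>0$ and then take a limit. Let $G=(h(x_i)^\top h(x_l))_{i,l\in T}+\lambda I$, and let $G_S$ be its principal submatrix on $S$. Then
$$\|\theta_S\|^2=y_S^\top G_S^{-1}(G_S-\lambda I)G_S^{-1}y_S\le y_S^\top G_S^{-1}y_S\le y_T^\top G^{-1}y_T.$$
For the last step, the two sides are the maxima of $2a^\top y_T-a^\top Ga$ over vectors supported on $S$ and on $T$.

Block inversion gives the standard leave-one-out identity
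$$(G^{-1}y_T)_i=(G^{-1})_{ii}\,(y_i-f_{T\setminus i}(x_i)).$$
Also $1/(G^{-1})_{ii}=\min\{a^\top Ga:a_i=1\}\ge\delta_T^2$. Multiplying the identity by $\delta_T^2y_i$ and summing over $i$ proves the claim. ∎

For the rest of this section the features are quadratic. Set $k=32s$, and define $\tau(\phi)\ge0$ by
$$\tau(\phi)^2=\min_{\dim E\le2k}\ \sum_j\operatorname{dist}(\phi_j,E)^4,$$
where $E$ ranges over linear subspaces of $\mathbb R^d$.

We want to show that $\delta_T\gtrsim\tau(\phi)$ for most $T$, simultaneously for all $\phi$. The weights are unbounded, so we cannot cover them by a finite net. We instead use the following theorem of Basu, Pollack and Roy [16].

**Sign-pattern bound.** *Let $\mathcal V\subset\mathbb R^a$ be a real algebraic set of dimension at most $D$, defined by polynomials of degree at most $g$. Then $P$ polynomials of degree at most $g$ take at most $g(2g-1)^{a-1}\sum_{j=0}^D\binom Pj4^j$ sign patterns in $\{-1,0,1\}^P$ on $\mathcal V$.*

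**Lemma 2.** *Let $B\ge64d$ and $M\ge16$ be integers. Let $z_b$ and $x_{b,i}$, for $b\le B$ and $i\le s$, be independent standard Gaussian vectors in $\mathbb R^d$. The probability that some $\phi$ satisfies*
$$\operatorname{dist}\big(h_\phi(z_b),\operatorname{span}\{h_\phi(x_{b,i}):i\le s\}\big)<\tau(\phi)/M^2\quad\text{for all }b\le B\tag{1}$$
*is at most $(C_1/M)^{8sB}$, where $C_1$ is universal.*

*Proof.* If $d\le2k$, then $\tau=0$ and the event is empty. Assume $d>2k$, and let $Z=[z_1,\dots,z_B]$. We show that (1) forces a projection of $Z$ to be close to a member of a short list that does not depend on $Z$.

**Step 1: selecting $2k$ neurons.** Suppose (1) holds, and let $\alpha_{b,i}$ be coefficients attaining the distances. Define
$$q(w)=\frac1B\sum_b\Big((w^\top z_b)^2-\sum_i\alpha_{b,i}(w^\top x_{b,i})^2\Big)^2 .$$
Then $\sum_jq(\phi_j)<\tau^2/M^4$. Choose $\omega_j>0$ with $\omega_j^4\ge q(\phi_j)$ and $\sum_j\omega_j^4=\tau^2/M^4$. Put $v_j=\phi_j/\omega_j$. Since $q$ is homogeneous of degree four, $q(v_j)\le1$.

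For every subspace $E$ of dimension at most $2k$, we have $\sum_j\omega_j^4\operatorname{dist}(v_j,E)^4\ge\tau^2$. Hence some $v_j$ is at distance at least $M$ from $E$.

Choose $2k$ of the $v_j$ that span the largest volume, and relabel them as $V=[v_1,\dots,v_{2k}]$. This volume is positive. Each column is at distance at least $M$ from the span of the others, since otherwise a replacement would increase the volume.

The diagonal entries of $(V^\top V)^{-1}$ are the inverse squares of these distances, so $\operatorname{tr}(V^\top V)^{-1}\le2k/M^2$. The $k$ largest singular values of $V$ are therefore at least $M/\sqrt2$. The singular value decomposition gives $Q\in\mathbb R^{2k\times k}$ such that
$$U=VQ\ \text{ has orthonormal columns},\qquad\|Q\|_{\rm op}\le\sqrt2/M.$$

**Step 2: approximating $U^\top Z$.** For $l\le2k$ and $b\le B$, let
$$c_{lb}(V,\alpha)=\sum_i\alpha_{b,i}(v_l^\top x_{b,i})^2 .$$
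Let $\Xi_{lb}=\pm\sqrt{|c_{lb}|}$, with the sign of $v_l^\top z_b$. Then
$$(v_l^\top z_b-\Xi_{lb})^2\le\big|(v_l^\top z_b)^2-c_{lb}\big|.$$
By Cauchy–Schwarz, the sum of the right side over $b$ is at most $B\sqrt{q(v_l)}\le B$. Thus $\|V^\top Z-\Xi\|_F^2\le2kB$, and the $k\times B$ matrix $Y=Q^\top\Xi$ satisfies
$$\|U^\top Z-Y\|_F\le2\sqrt{kB}/M.\tag{2}$$

**Step 3: counting the approximations.** Condition on all the $x_{b,i}$. The tuple $(V,Q,\alpha,\Xi)$ lies on the algebraic set
$$\mathcal V=\{(V,Q,\alpha,\Xi):\ \Xi_{lb}^4=c_{lb}(V,\alpha)^2\text{ for all }l,b\},$$
which does not depend on $Z$. Its equations have degree at most six. Each $(V,Q,\alpha)$ allows only finitely many $\Xi$, so
$$\dim\mathcal V\le D:=2kd+2k^2+sB\le3kd+sB\le kB.$$
The ambient dimension is $D+2kB\le3kB$.

Let $\bar Y$ be obtained by clipping each entry of $Q^\top\Xi$ to $[-M,M]$ and rounding it down to a multiple of $1/M$. It is determined by the signs of the quadratic polynomials $(Q^\top\Xi)_{lb}-j/M$, for integers $|j|\le M^2$. There are at most $3M^2kB$ of these polynomials. By the sign-pattern bound, the set $\mathcal Y$ of values of $\bar Y$ on $\mathcal V$ satisfies
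$$|\mathcal Y|\le6\cdot11^{3kB}(4M^2)^D\sum_{j\ge0}\frac{(3kB)^j}{j!}\le C^{kB}M^{2D}.$$

Also fix an $M^{-2}$-net $\mathcal U$, in operator norm, within the set of $d\times k$ matrices with orthonormal columns. The usual volume argument gives $|\mathcal U|\le(3M^2)^{kd}$.

**Step 4: the union bound.** Let
$$F(Z)=\sup\{\|W^\top Z\|_F:\ W\in\mathbb R^{d\times k},\ \|W\|_{\rm op}\le1\}.$$
This function is 1-Lipschitz in Frobenius norm, and $\mathbb EF\le\sqrt k(\sqrt d+\sqrt B)\le2\sqrt{kB}$. Gaussian concentration gives
$$\Pr\big(F>M\sqrt{kB}/4\big)\le e^{-(M/4-2)^2kB/2}\le M^{-kB/4}.$$

Suppose that (1) holds and $F\le M\sqrt{kB}/4$. Choose $U_0\in\mathcal U$ within $M^{-2}$ of $U$. By (2),
$$\|Y\|_F\le M\sqrt{kB}/2,\qquad\|U_0^\top Z-Y\|_F\le3\sqrt{kB}/M.$$
At most a quarter of the entries of $Y$ exceed $M$ in absolute value. At most a quarter of the entries of $U_0^\top Z-Y$ exceed $6/M$ in absolute value. Hence at least half of the entries of $U_0^\top Z$ are within $7/M$ of the corresponding entries of $\bar Y$.

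For a fixed pair $(U_0,\bar Y)\in\mathcal U\times\mathcal Y$, the entries of $U_0^\top Z$ are independent standard Gaussians. The last event thus has probability at most $2^{kB}(6/M)^{kB/2}$. Altogether, the probability of (1) is at most
$$C^{kB}M^{2D+2kd-kB/2}+M^{-kB/4}.$$
Finally, $2D+2kd\le8kd+2sB\le kB/8+kB/16\le kB/4$, and $kB/4=8sB$. ∎

Let $\kappa_T=\tau(\phi)/\delta_T\in[0,\infty]$, with $\kappa_T=0$ when $\tau(\phi)=0$. The next lemma passes from disjoint groups to a uniformly random $T$.

**Lemma 3.** *The random variable $\Gamma=\sup_\phi\mathbb E_T\min\{\kappa_T^2,\ n/(sd)\}$ satisfies $\mathbb E\Gamma\le C$.*

*Proof.* Let $N=\lfloor n/(s+1)\rfloor\ge n/(4s)$, and fix disjoint sets $T_1,\dots,T_N$ of size $s+1$. A uniform $T$ can be drawn by permuting $[n]$ at random and picking one of these sets. Moving the supremum inside the average over permutations and using exchangeability gives
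$$\mathbb E\Gamma\le\mathbb E\sup_\phi\frac1N\sum_{b\le N}\min\{\kappa_{T_b}^2,\ n/(sd)\}.$$

Let $K_B$ be the supremum over $\phi$ of the $B$-th largest of the numbers $\kappa_{T_b}^2$. Take $64d\le B\le N$ and an integer $M\ge\max\{16,2C_1\}$. Apply Lemma 2 to each choice of $B$ sets and of one example in each. This gives
$$\Pr(K_B>M^4)\le\binom NB(s+1)^B(C_1/M)^{8sB}\le\Big[\frac{eN}B\Big(\frac{2C_1}M\Big)^8\Big]^B.$$
A probability bounded by $a^B$ is also bounded by $a$. Taking $M=\lfloor t^{1/4}\rfloor$, we get $\Pr(K_B>t)\le CN/(Bt^2)$ for large $t$. For the remaining $t>0$ this bound is trivial after enlarging $C$. Integration gives $\mathbb EK_B\le C\sqrt{N/B}$.

We bound each of the $64d$ largest terms by $n/(sd)$, and obtain
$$\mathbb E\Gamma\le\frac{64n}{sN}+\frac CN\sum_{B\le N}\sqrt{N/B}\le C.\qquad∎$$

The last lemma collects standard estimates for the nuclear norm.

**Lemma 4.** *Let $n\ge d$. There are nonnegative functions $\Delta,\Delta'$ of the sample, with $(\mathbb E\Delta^4)^{1/4}\le C\sqrt{d/n}$ and $\mathbb E\Delta'\le C\sqrt{d/n}$, such that every symmetric $A$ satisfies*
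$$\mathbb E_{(x,y)}\ell(x^\top Ax,y)\le\frac1n\sum_i\ell(x_i^\top Ax_i,y_i)+\Delta(1+2\|A\|_*),\tag{3}$$
$$\frac19\|A\|_F\le\frac1n\sum_i|x_i^\top Ax_i|+\Delta'\|A\|_*.\tag{4}$$

*Proof.* We have $\mathbb E\|\frac1n\sum_ix_ix_i^\top-I\|_{\rm op}\le C\sqrt{d/n}$ by [17, Theorem 4.7.1]. For independent fair signs $\varepsilon_i$, symmetrization then gives $\mathbb E\|\frac1n\sum_i\varepsilon_ix_ix_i^\top\|_{\rm op}\le C\sqrt{d/n}$. By duality, the quadratic forms with $\|A\|_*\le r$ have Rademacher complexity at most $Cr\sqrt{d/n}$.

Let $D_r$ be the supremum, over these forms, of the population loss minus the empirical loss for $\ell$. Since $\ell$ is 2-Lipschitz in its first argument, symmetrization and contraction give $\mathbb ED_r\le Cr\sqrt{d/n}$. Since $0\le\ell\le1$, McDiarmid's inequality gives $\|D_r-\mathbb ED_r\|_{L^4}\le C/\sqrt n$. Define
$$\Delta=\sup_{j\ge0}2^{-j}(D_{2^j})_+\le C\sqrt{d/n}+\sum_{j\ge0}2^{-j}|D_{2^j}-\mathbb ED_{2^j}|.$$
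This has the required fourth moment. Taking the least $j\ge0$ with $2^j\ge\|A\|_*$ proves (3).

Let $\Delta'=\sup_{\|A\|_*\le1}\big(\mathbb E|x^\top Ax|-\frac1n\sum_i|x_i^\top Ax_i|\big)$. The same contraction argument bounds its mean. For $f=x^\top Ax$, we have $\mathbb Ef^2=2\|A\|_F^2+(\operatorname{tr}A)^2$, and Gaussian hypercontractivity gives $\|f\|_{L^4}\le3\|f\|_{L^2}$. By Hölder's inequality,
$$\|f\|_{L^1}\ge\|f\|_{L^2}^3/\|f\|_{L^4}^2\ge\|A\|_F/9.$$
This proves (4). ∎

*Proof of Theorem 3.* Since $L_{\rm test}\le1$, we may assume $n\ge sd$ and consider only pairs $(\phi,\lambda)$ with $L_{\rm val}\le1$. Let $\mathcal E$ be the event $36\sqrt k\,\Delta'\le1$. By Markov's inequality, $\Pr(\mathcal E^c)\le C\sqrt{sd/n}$. Fix a sample in $\mathcal E$ and such a pair $(\phi,\lambda)$. Write
$$A_S=\sum_j\theta_{S,j}\phi_j\phi_j^\top,\qquad \mu_S=\frac1n\sum_i|f_S(x_i)|,\qquad\bar y=\Big(\frac1n\sum_iy_i^2\Big)^{1/2}.$$

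Let $E$ attain $\tau=\tau(\phi)$, and let $P$ be the projection onto $E^\perp$. The matrix $A_S-PA_SP$ has rank at most $4k$ and Frobenius norm at most $\|A_S\|_F$. Also,
$$\|PA_SP\|_*\le\sum_j|\theta_{S,j}|\,\|P\phi_j\|^2\le\tau\|\theta_S\|.$$
Thus $\|A_S\|_*\le2\sqrt k\|A_S\|_F+\tau\|\theta_S\|$. Substituting (4) and using $\mathcal E$ gives
$$\|A_S\|_*\le36\sqrt k\,\mu_S+2\tau\|\theta_S\|.\tag{5}$$

We bound the two terms on average. Comparison with the zero head shows that $\sum_{i\in S}(f_S(x_i)-y_i)^2\le\sum_{i\in S}y_i^2$. Therefore
$$\mathbb E_S\mu_S\le\bar y+\sqrt{L_{\rm val}+\bar y^2}\le1+2\bar y.$$

For the second term, draw $T$ uniformly and obtain $S$ by deleting a uniform element. Let $\mathcal G$ be the event $\kappa_T^2\le n/(sd)$. Its complement has probability at most $\Gamma sd/n$. On $\mathcal G$, Lemma 1 gives $\tau\|\theta_S\|\le\kappa_T\sqrt{e_T}$. By Cauchy–Schwarz,
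$$\mathbb E_Te_T\le(s+1)\bar y\sqrt{L_{\rm val}},\qquad\text{so}\qquad\mathbb E_{T,S}\big[\tau\|\theta_S\|\mathbf 1_{\mathcal G}\big]\le\sqrt{(s+1)\Gamma\bar y}.$$
With (5), this yields
$$\mathbb E_{T,S}\big[\|A_S\|_*\mathbf 1_{\mathcal G}\big]\le C\sqrt s\,\big(1+\bar y+\sqrt{\Gamma\bar y}\big).$$

Now apply (3) on $\mathcal G$, and bound the test loss by $1$ on its complement. Since $\mathbb E_S\frac1n\sum_i\ell(f_S(x_i),y_i)\le L_{\rm val}+s/n$, we obtain
$$L_{\rm test}-L_{\rm val}\le\frac sn+\frac{\Gamma sd}n+C\sqrt s\,\Delta\big(1+\bar y+\sqrt{\Gamma\bar y}\big).$$

The right side does not depend on $(\phi,\lambda)$. We have $\mathbb E\bar y^2\le1$, and Hölder's inequality gives
$$\mathbb E\big[\Delta\sqrt{\Gamma\bar y}\big]\le(\mathbb E\Delta^4)^{1/4}(\mathbb E\Gamma)^{1/2}(\mathbb E\bar y^2)^{1/4}.$$
By Lemmas 3 and 4, the right side of the previous bound has expectation at most $C\sqrt{sd/n}$. Adding $\Pr(\mathcal E^c)$ completes the proof. ∎

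### B.2 Proof of Corollary 1

Comparing the objective at $\hat\phi$ and at $\phi$ gives
$$L_{\rm val}(\hat\phi,\lambda)\le L_{\rm val}(\phi,\lambda)+(L_{\rm src}(\phi)-\inf L_{\rm src})/\rho+\xi.$$
Take expectations and apply Theorem 3. ∎

## C Missing Details in Section 5

### C.1 Proof of Theorem 4

We may assume $n\ge\beta n+s$, since otherwise the claim is trivial. Call $S$ *accurate* if its mean squared error on $[n]\setminus S$ is at most $\epsilon$. Say that $S$ *covers* $i$ if
$$\|\theta_S\|\cdot\operatorname{dist}\big(h(x_i),\operatorname{span}\{h(x_l):l\in S\}\big)\le1.$$
In particular, $S$ covers its own elements.

**Covering most examples.** Let $I\subset[n]$ have size at least $\beta n+s$. A uniform set $T$ of size $s+1$ lies in $I$ with probability at least $\beta^{s+1}$. Condition on this event, choose $i\in T$ uniformly, and put $S=T\setminus i$. Then
$$\mathbb Ee_T^2\le\frac{(s+1)^2L_{\rm val}}{\beta^{s+1}}\le\frac1{16},\qquad\Pr(S\text{ is not accurate})\le\frac{L_{\rm val}}{\epsilon\beta^{s+1}}\le\frac1{16(s+1)}.$$
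If $e_T\le1$, Lemma 1 shows that an index attaining $\delta_T$ is covered by the rest of $T$. Hence $S$ is accurate and covers $i$ with probability at least
$$\frac{15}{16(s+1)}-\frac1{16(s+1)}\ge\frac1{2(s+1)}.$$
Some accurate $S$ therefore covers at least this fraction of $I$.

Start with $I=[n]$, and repeatedly choose such an $S$ and remove the examples it covers. After at most $1+2(s+1)\log(1/\beta)$ rounds, fewer than $\beta n+s$ examples remain.

Let $W$ be the span of the feature vectors in all the chosen sets. Its dimension $K$ is at most $Cs^2\log(2/\beta)$. Let $\theta\in W$ be the shortest of their heads, and let $g_i$ be the component of $h(x_i)$ orthogonal to $W$. Every removed example satisfies $\|\theta\|\|g_i\|\le1$.

**Sampling features.** Let $O\in\mathbb R^{m\times K}$ have orthonormal columns spanning $W$, and denote its rows by $o_j$. Draw $M=\lceil16K^2/\epsilon\rceil$ indices independently with probabilities $p_j=\|o_j\|^2/K$. Let $D$ be the diagonal matrix in which each draw of $j$ adds $1/(Mp_j)$ to $D_{jj}$.

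Then $\mathbb E\,O^\top DO=I_K$ and $\mathbb E\,O^\top Dg_i=0$. Computing variances gives
$$\mathbb E\|O^\top DO-I_K\|_F^2\le K^2/M,\qquad\mathbb E\|O^\top Dg_i\|^2\le K\|g_i\|^2/M.$$
By Markov's inequality, some outcome satisfies both
$$\|O^\top DO-I_K\|_{\rm op}\le\tfrac12\qquad\text{and}\qquad\|\theta\|^2\sum_{i\text{ removed}}\|O^\top Dg_i\|^2\le\epsilon n/4.$$

The head $\tilde\theta=DO(O^\top DO)^{-1}O^\top\theta$ has at most $M$ nonzero entries and satisfies $O^\top\tilde\theta=O^\top\theta$. Consequently,
$$|(\tilde\theta-\theta)^\top h(x_i)|=|\tilde\theta^\top g_i|\le2\|\theta\|\,\|O^\top Dg_i\|.$$
This difference is at least $1/2$ on at most $4\epsilon n$ removed examples. Since $\theta$ comes from an accurate set, $|\theta^\top h(x_i)-y_i|\ge1/2$ on at most $4\epsilon n+s$ examples. On all other removed examples, $\tilde\theta$ predicts the correct sign. Adding the examples that were not removed gives the stated bound. ∎

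### C.2 Proof of Corollary 2

Theorem 2 gives the upper bound. For the lower bound, fix $\beta\in(0,1/2)$ and $\epsilon>0$ with $\beta+10\epsilon\le1/2$. Suppose that some ReLU extractor meets the hypothesis of Theorem 4. For large $n$, a ReLU net of width $M=O_{\beta,\epsilon}(s^4)$ then makes at most $(1/2-\epsilon)n$ errors.

Fix the inputs. By Sauer's lemma, $M$ neurons have at most $(n+1)^{M(d+1)}$ joint activation patterns. Given a pattern, the outputs are linear in the $M(d+1)$ numbers $(\theta_jw_j,\theta_jb_j)_{j\le M}$. A second use of Sauer's lemma bounds the total number of classifications by $(n+1)^{2M(d+1)}=e^{o(n)}$.

By Hoeffding's inequality, each classification makes at most $(1/2-\epsilon)n$ errors with probability at most $e^{-2\epsilon^2n}$. With probability tending to one, therefore,
$$\inf_{\phi,\lambda}L_{\rm val}(\phi,\lambda)\ge\frac{\epsilon\,\beta^{s+1}}{16(s+1)^2}.$$
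Since $s\to\infty$ and $\beta<1/2$ was arbitrary, the claim follows. ∎
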